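\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\Box$\par}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\hS}{\hat{\mathbf{\Sigma}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF SIGN CONSISTENCY FOR\\[2pt]
THE COVARIANCE-THRESHOLDED LASSO}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:} Jeng and Daye established sign consistency for a lasso in which the sample covariance matrix is thresholded. Their proof, like later proofs for related estimators, transfers the irrepresentable condition from the population to the sample by perturbing an inverse matrix. We give a proof that needs no such transfer. It uses Bernstein's inequality once and evaluates a first-order inequality at three kinds of test points. No random matrix is inverted, no dual witness is constructed, and covariance sparsity is not assumed. The argument covers local, global, and path-following solutions. We also make explicit a lower bound on the penalty that the original proof uses tacitly. The bound is automatic when the total signal stays away from zero, and the statement is false if it is simply omitted.

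\vspace{9pt}
\noindent{\it Key words and phrases:} Covariance thresholding, irrepresentable condition, lasso, random design, sign consistency.
\end{quotation}

\section{Introduction}

A basic question about a high-dimensional regression method is whether it finds the predictors that matter. Suppose that we observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=X^T\beta^*+e,
\end{equation}
$X\in\mathbb{R}^p$ has mean zero and covariance matrix $\bS=(\sigma_{ij})$, and $e\sim N(0,\sigma^2)$ is independent of $X$. We write $\by=\bX\beta^*+\be$ for the sample and $\hS=(\hat\sigma_{ij})=\bX^T\bX/n$. Let $S$ be the support of $\beta^*$, $s\ge1$ its size, and $C$ its complement. An estimate $\hat\beta$ is {\it sign consistent} if $P(\sgn(\hat\beta)=\sgn(\beta^*))\to1$.

For the lasso of Tibshirani (1996), this property is governed by the irrepresentable condition (Meinshausen and B\"uhlmann 2006; Zhao and Yu 2006). The standard proof is the primal-dual witness method of Wainwright (2009), which solves the Karush-Kuhn-Tucker (KKT) equations on $S$ and then checks the KKT inequalities on $C$. Jeng and Daye (2011) replaced $\hS$ in the lasso by a thresholded version and proved sign consistency along these lines. Other substitutes for $\hS$ were analyzed by S{\o}rensen, Frigessi, and Thoresen (2015), Datta and Zou (2017), and Loh and Wainwright (2017). In all of this work, the $S\times S$ block of a random matrix must be inverted and the inverse controlled.

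In this paper, we prove the main theorem of Jeng and Daye without that step. Under their choice of penalty, sampling and thresholding change the gradient of the loss by much less than the penalty level, uniformly over an $L_1$ ball. Given a point of the ball, replace each irrelevant predictor by its {\it population} regression on the true ones. The population risk cannot increase, and the irrepresentable condition makes the $L_1$ norm decrease. The new point therefore lies in the ball, and the saving in penalty outweighs the error in the gradient. So no solution in the ball can use an irrelevant predictor.

The tools are borrowed. The same projection was used by Tropp (2004) for basis pursuit and by van de Geer and B\"uhlmann (2009, Lemmas 6.1 and 6.2) for the noiseless lasso; the latter is the closest ancestor of our argument. Restricting an indefinite quadratic loss to an $L_1$ ball follows Loh and Wainwright (2012). Our first-order inequality is the two point inequality of van de Geer (2016), which Elsener and van de Geer (2019) combined with a comparison of sample and population gradients to obtain oracle inequalities. What we add is the observation that the population projection preserves the ball, and so can be applied directly to the sample problem.

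Section 2 describes the estimator. Section 3 states the results and compares the proof with earlier ones, and Section 4 concludes. The proofs are in the Appendix. References to Jeng and Daye are to the arXiv version of their paper.

\section{The Covariance-Thresholded Lasso}

Up to a factor of 2, the criterion of Jeng and Daye is
\begin{equation}\label{crit}
F_\lambda(\beta)=\frac12\beta^T\hS_\nu\beta-\frac1n\beta^T\bX^T\by+\lambda\|\beta\|_1,\qquad\lambda>0,
\end{equation}
where $\hS_\nu=(\hat\sigma^\nu_{ij})$ is $\hS$ thresholded at level $\nu\ge0$. As in their proofs, we take the data as generated by (\ref{model}). Centered and standardized data are covered in Appendix 5.4.

\subsection{Thresholding Operators}

All we use about $\hS_\nu$ is that it is symmetric and that
\begin{equation}\label{thr}
\max_{i,j}|\hat\sigma^\nu_{ij}-\hat\sigma_{ij}|\le\nu .
\end{equation}
This holds for the whole class of operators that Jeng and Daye adopt from Rothman, Levina, and Zhu (2009), including hard, soft, and adaptive thresholding. It does not matter whether the diagonal is thresholded.

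\subsection{Solutions}

If $\hS_\nu$ has a negative eigenvalue, then $F_\lambda$ is unbounded below. Jeng and Daye therefore assume that a solution exists, allow it to be a local minimum, and compute it by following a continuous path of KKT points from the origin. One inequality handles all of these cases.

Let $g(\beta)=\hS_\nu\beta-\bX^T\by/n$. We call a point $\beta$ of a convex set $K$ {\it stationary on $K$} if
\begin{equation}\label{stat}
(\beta-\gamma)^Tg(\beta)+\lambda(\|\beta\|_1-\|\gamma\|_1)\le0\qquad\text{for all }\gamma\in K .
\end{equation}
Every local minimizer of $F_\lambda$ on $K$ is stationary on $K$. Indeed, by convexity of the norm, as $t\downarrow0$,
\[
0\le F_\lambda(\beta+t(\gamma-\beta))-F_\lambda(\beta)\le t\left\{(\gamma-\beta)^Tg(\beta)+\lambda(\|\gamma\|_1-\|\beta\|_1)\right\}+O(t^2).
\]
For $K=\mathbb{R}^p$, (\ref{stat}) says that $-g(\beta)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\beta$, that is, $\beta$ is a KKT point. A KKT point is thus stationary on every convex set that contains it.

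\section{Theoretical Results on Variable Selection}

The dimension $p$, the vector $\beta^*$, and the law of $X$ may vary with $n$. The noise level $\sigma>0$ and the constants $M$ and $\epsilon$ below are fixed. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\Lambda_{min}$ the smallest eigenvalue.

\subsection{Sign Consistency}

Our conditions on the predictors are those of Jeng and Daye. For some $M>0$ and $0<\epsilon<1$,
\begin{equation}\label{mom}
EX_j^{2d}\le d!\,M^d,\qquad 1\le j\le p,\quad d\in\mathbb{N},
\end{equation}
\begin{equation}\label{irr}
\Lambda_{min}(\bS_{SS})>0,\qquad \|\bS_{CS}\bS_{SS}^{-1}\|_\infty\le1-\epsilon .
\end{equation}
Put $\bar D=\|\bS_{SS}^{-1}\|_\infty$, $\bar\rho=\max_{j\in S}|\beta^*_j|$, $\underline\rho=\min_{j\in S}|\beta^*_j|$, and $L=\|\beta^*\|_1\le s\bar\rho$. The data enter the argument through a single number, the largest gap between the sample and population gradients on a ball:
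\begin{equation}\label{eta}
\eta=\max_{\beta\in B}\|g(\beta)-\bS(\beta-\beta^*)\|_\infty,\qquad B=\{\beta:\|\beta\|_1\le2L\}.
\end{equation}
The ball is a device of the proof and is not a constraint on the estimator. The following lemma is deterministic.

\begin{lemma}\label{lem:main}
Assume (\ref{irr}) and $3\eta<\epsilon\lambda$. If $\beta$ is stationary on $B$, then
\[
\text{\rm(a) }\ \|\beta\|_1<2L,\qquad\text{\rm(b) }\ \beta_C=0,\qquad\text{\rm(c) }\ \|\beta-\beta^*\|_\infty<2\bar D\lambda .
\]
\end{lemma}

Let $r_n=\sqrt{\log(p-s)/n}$. Jeng and Daye choose the penalty so that
\begin{equation}\label{lam}
\lambda_n\to0,\qquad \lambda_n/(s\bar\rho\,r_n)\to\infty,\qquad \bar D\lambda_n/\underline\rho\to0 .
\end{equation}
The last step of their proof (their Section 7.5) treats a noise term of order $O_p(r_n)$ as negligible relative to $\lambda_n$. That is, it uses
\begin{equation}\label{noise}
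\lambda_n/r_n\to\infty .
\end{equation}
This follows from (\ref{lam}) whenever $s\bar\rho$ is bounded away from zero. Without such a convention it has to be stated, as Example 1 below shows.

\begin{thm}\label{thm:main}
Let $p-s>s$ and $\nu=C_0\sqrt{\log(s(p-s))/n}$ for any constant $C_0\ge0$. Assume (\ref{mom}), (\ref{irr}), and (\ref{lam}). If $s\bar\rho$ is not bounded away from zero, assume also (\ref{noise}). Then, on an event whose probability tends to 1, $F_{\lambda_n}$ has a local minimizer over $\mathbb{R}^p$ that lies in $B$, and
\[
\sgn(\hat\beta^\nu)=\sgn(\beta^*)
\]
whenever $\hat\beta^\nu$ is one of the following:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[\rm(i)] a local minimizer or other KKT point of $F_{\lambda_n}$ that lies in $B$;
\item[\rm(ii)] a global minimizer of $F_{\lambda_n}$ over $\mathbb{R}^p$;
\item[\rm(iii)] the end point $\beta(\lambda_n)$ of a continuous path $\beta(\lambda)$, $\lambda_n\le\lambda\le\lambda_0$, such that $\beta(\lambda_0)=0$ and each $\beta(\lambda)$ is a KKT point of $F_\lambda$.
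\end{enumerate}
\end{thm}

This is the sign consistency theorem in Section 3.1 of Jeng and Daye, with (\ref{noise}) made explicit and two hypotheses removed. The first, $\bar Ds\bar\rho\,r_n/\underline\rho\to0$, is already implied by (\ref{lam}). The second is the covariance sparsity condition
\begin{equation}\label{sparse}
\bar D^2d^*_{CS}\,d^*_{SS}\,r_n\to0,
\end{equation}
where $d^*_{CS}$ and $d^*_{SS}$ are the largest numbers of nonzero entries in a row of $\bS_{CS}$ and of $\bS_{SS}$. Our proof has no use for it.

\medskip
\noindent{\bf Example 1.} (Condition (\ref{noise}) cannot be deleted.) Take $p=3$, $X\sim N(0,I_3)$, $\sigma=1$, $\lambda_n=n^{-5/4}$, and the two models $\beta^*=(\pm1/n,0,0)^T$. Here $s=\bar D=1$ and $d^*_{CS}=0$. Both models satisfy (\ref{mom}), (\ref{irr}), (\ref{lam}), and (\ref{sparse}), and hence all the printed hypotheses of Jeng and Daye. With probability tending to 1, $\hS_\nu$ is positive definite, so the only KKT point is the unique minimizer. The Kullback-Leibler divergence between the two laws of the sample is $2/n$. By Pinsker's inequality, the probabilities that any given estimate has the correct signs under the two models sum to at most $1+n^{-1/2}$. Sign consistency therefore fails for at least one of them.

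\subsection{Comparison with Earlier Proofs}

The proof of Jeng and Daye rests on five lemmas. Their Lemma 7.1 is an entrywise Bernstein bound. Lemma 7.2, proved in a supplement, gives row-sum error rates for thresholded sparse matrices in the manner of Bickel and Levina (2008). Lemma 3.2 shows that $\hS^\nu_{SS}$ is positive definite. Lemma 3.3 controls $(\hS^\nu_{SS})^{-1}$ and $\hS^\nu_{CS}(\hS^\nu_{SS})^{-1}$. Finally, Lemma 3.1 constructs a KKT point with the correct signs. We keep the Bernstein bound, and our Lemma \ref{lem:main} replaces the other four.

The most economical later treatment we know of is Theorem 2 of Datta and Zou (2017), for a fixed design and a positive semi-definite substitute for $\hS$. It already shows that entrywise closeness can suffice, with no covariance sparsity. Its proof still establishes invertibility of the random block, bounds the perturbations of the inverse and of the irrepresentable matrix, and then verifies a witness. Loh and Wainwright (2017) allow indefinite matrices and cover all stationary points in a ball. They use a witness, restricted strong convexity, and further arguments for local minimality and for the other stationary points.

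None of these steps appears in the Appendix. The only matrix inverted there is $\bS_{SS}$, and the only curvature used is $u^T\bS u\ge0$. A solution exists by compactness, and all stationary points in $B$ are treated at once.

\section{Conclusion and Further Discussions}

Sign consistency of the covariance-thresholded lasso reduces to a short argument about the population covariance matrix. The reduction requires $\lambda_n$ to dominate $\|\beta^*\|_1r_n$, which (\ref{lam}) provides. It does not give the sharper scaling that Wainwright (2009) obtains for the ordinary lasso with Gaussian design. Like the original proof, it makes no claim about local minima far from $\beta^*$ when $\hS_\nu$ is indefinite.

Theorem \ref{thm:main} allows $\nu=0$, so the ordinary lasso is sign consistent under the same hypotheses. An explanation of the gains from thresholding that Jeng and Daye observed in simulations will thus need a finer analysis or a different asymptotic regime.

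\section{Appendix}

We first record a concentration bound and then prove the results of Section 3.1.

\subsection{Preliminary Lemma}

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, Theorem 2.10 and Corollary 2.11). If $E|W|^d\le\frac12d!\,vc^{d-2}$ for all integers $d\ge2$, then the mean $\bar W$ of $n$ independent copies of $W$ satisfies
\[
P(|\bar W-EW|\ge t)\le2\exp\{-nt^2/(2v+2ct)\},\qquad t>0.
\]
The next lemma is the standard consequence, essentially Lemma 7.1 of Jeng and Daye with the noise counted as one more variable.

\begin{lemma}\label{lem:conc}
Let $\delta=\max\{\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|,\ \|\bX^T\be\|_\infty/(n\sigma)\}$. If (\ref{mom}) holds, $p-s>s$, and $r_n\to0$, then $\delta=O_p(r_n)$.
\end{lemma}

\noindent{\it Proof.} We may take $M\ge2$, so that the standard normal variable $X_0=e/\sigma$ also obeys (\ref{mom}). By the Cauchy-Schwarz inequality, $E|X_iX_j|^d\le d!\,M^d$ for $0\le i,j\le p$. Apply Bernstein's inequality, with $v=2M^2$ and $c=M$, to each of the $p(p+3)/2\le p^2$ products that occur in $\delta$. This gives
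\[
P(\delta\ge t)\le2p^2\exp\{-nt^2/(6M^2)\},\qquad0<t\le M.
\]
Since $p-s>s\ge1$, we have $p-s\ge2$ and $p\le(p-s)^2$. For fixed $a>0$ and large $n$, it follows that $P(\delta\ge ar_n)\le2(p-s)^{4-a^2/(6M^2)}$, which is uniformly small when $a$ is large. \qed

\subsection{Proof of Lemma \ref{lem:main}}

By (\ref{stat}), (\ref{eta}), and H\"older's inequality,
\begin{equation}\label{key}
(\beta-\gamma)^T\bS(\beta-\beta^*)+\lambda(\|\beta\|_1-\|\gamma\|_1)\le\eta\|\beta-\gamma\|_1\qquad\text{for all }\gamma\in B .
\end{equation}

(a) Take $\gamma=\beta^*$. The first term of (\ref{key}) is nonnegative, so $\lambda(\|\beta\|_1-L)\le3L\eta<\lambda L$.

(b) Let $h=\bS_{SS}^{-1}\bS_{SC}\beta_C$, and take $\gamma_S=\beta_S+h$, $\gamma_C=0$. By (\ref{irr}), each column of $\bS_{SS}^{-1}\bS_{SC}$ has $L_1$ norm at most $1-\epsilon$, so $\|h\|_1\le(1-\epsilon)\|\beta_C\|_1$. Hence
\[
\|\gamma\|_1\le\|\beta\|_1-\epsilon\|\beta_C\|_1,\qquad\|\beta-\gamma\|_1\le2\|\beta_C\|_1,
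\]
and in particular $\gamma\in B$. By the choice of $h$, the vector $\bS(\beta-\gamma)$ vanishes on $S$, while $\gamma-\beta^*$ vanishes on $C$. The first term of (\ref{key}) therefore equals $(\beta-\gamma)^T\bS(\beta-\gamma)\ge0$. This leaves $\epsilon\lambda\|\beta_C\|_1\le2\eta\|\beta_C\|_1$, which forces $\beta_C=0$.

(c) By (a), we may take $\gamma$ to be $\beta$ with any one coordinate moved slightly in either direction. Then (\ref{key}) gives $\|\bS(\beta-\beta^*)\|_\infty\le\lambda+\eta<2\lambda$. By (b), $\beta_S-\beta^*_S=\bS_{SS}^{-1}\{\bS(\beta-\beta^*)\}_S$, and (c) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In either case (\ref{noise}) holds, so $r_n=o(\lambda_n)\to0$. Also $\nu\le\sqrt2\,C_0r_n$. Substituting $\by=\bX\beta^*+\be$ gives
\[
g(\beta)-\bS(\beta-\beta^*)=(\hS_\nu-\hS)\beta+(\hS-\bS)(\beta-\beta^*)-\bX^T\be/n .
\]
By (\ref{thr}), Lemma \ref{lem:conc}, (\ref{lam}), and (\ref{noise}),
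\begin{equation}\label{etabound}
\eta\le2L\nu+(3L+\sigma)\delta=O_p\big((s\bar\rho+\sigma)r_n\big)=o_p(\lambda_n).
\end{equation}
So the event $\{3\eta<\epsilon\lambda_n\}$ has probability tending to 1. We work on this event, with $n$ so large that $2\bar D\lambda_n\le\underline\rho$.

By Lemma \ref{lem:main}(b) and (c), every point that is stationary on $B$ for $F_{\lambda_n}$ has the signs of $\beta^*$. This proves (i). Let $\beta^\circ$ minimize $F_{\lambda_n}$ over the compact set $B$. By Lemma \ref{lem:main}(a), it is interior to $B$, so it is a local minimizer over $\mathbb{R}^p$.

It remains to show that the points in (ii) and (iii) lie in $B$. By Lemma \ref{lem:main}(a), no KKT point of any $F_\lambda$ with $\lambda\ge\lambda_n$ lies on the boundary of $B$. A continuous path of such points that starts in $B$ therefore stays in $B$, which proves (iii). If a global minimizer $\hat\beta^\nu$ exists, then $\hS_\nu$ has no negative eigenvalue, so $F_{\lambda_n}$ is convex and $\beta^\circ$ is also a global minimizer. The segment from $\beta^\circ$ to $\hat\beta^\nu$ then consists of minimizers, so it is such a path. This proves (ii). \qed

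\subsection{Standardized Data}

Suppose that $\sigma_{jj}=1$ for all $j$, and that $\by$ is centered and the columns of $\bX$ are standardized before (\ref{crit}) is formed. Theorem \ref{thm:main} still holds, and only the order of $\eta$ needs checking.

The constant 1 obeys (\ref{mom}), so the proof of Lemma \ref{lem:conc} shows that the sample means of $X_0,\ldots,X_p$ are uniformly $O_p(r_n)$. Hence the sample variances of the predictors are uniformly $1+O_p(r_n)$, and the mean of $\by$ is $O_p((L+\sigma)r_n)$. Moreover, $\|\bX^T\by/n\|_\infty\le(1+\delta)L+\sigma\delta=O_p(L+\sigma)$. Standardizing thus changes the entries of $\hS$, and by (\ref{thr}) those of $\hS_\nu$, uniformly by $O_p(r_n)$. It changes the entries of $\bX^T\by/n$ uniformly by $O_p((L+\sigma)r_n)$. So $\eta=O_p((s\bar\rho+\sigma)r_n)$ as in (\ref{etabound}), and the rest of the proof is unchanged.

\section*{References}
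{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. {\it Ann. Statist.} {\bf 36}, 2577--2604.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. {\it Ann. Statist.} {\bf 45}, 2400--2426. arXiv:1510.07123.
\item Elsener, A. and van de Geer, S. (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. {\it IEEE Trans. Inform. Theory} {\bf 65}, 1452--1472. arXiv:1802.09733.
\item Jeng, X. J. and Daye, Z. J. (2011). Sparse covariance thresholding for high-dimensional variable selection. {\it Statist. Sinica} {\bf 21}, 625--657. arXiv:1006.1146.
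\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf 40}, 1637--1664.
\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Ann. Statist.} {\bf 45}, 2455--2482. arXiv:1412.5632.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. {\it Ann. Statist.} {\bf 34}, 1436--1462.
\item Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 104}, 177--186.
\item S{\o}rensen, {\O}., Frigessi, A. and Thoresen, M. (2015). Measurement error in lasso: impact and likelihood bias correction. {\it Statist. Sinica} {\bf 25}, 809--829. arXiv:1210.5378.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. Roy. Statist. Soc. Ser. B} {\bf 58}, 267--288.
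\item Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. {\it IEEE Trans. Inform. Theory} {\bf 50}, 2231--2242.
\item van de Geer, S. (2016). {\it Estimation and Testing Under Sparsity}. Lecture Notes in Mathematics 2159. Springer.
\item van de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. {\it Electron. J. Statist.} {\bf 3}, 1360--1392. arXiv:0910.0722.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. {\it J. Mach. Learn. Res.} {\bf 7}, 2541--2563.
\end{list}}

\end{document}
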